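# Phantom Resonances in Online Whittle Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a change in a data stream, a forgetting factor Whittle estimator fits one autoregressive model to a blend of regimes. This paper determines which models it can then report and how near to instability they can be. Suppose that every regime is AR($p$) with poles at distance at least $\delta$ from the unit circle. The attainable models are described exactly by one linear matrix inequality. Their poles stay at distance at least $\delta^2/(4p)$ from the circle, whatever the number of changes, the forgetting factors and the fitted order. For $p\ge2$, a single change-point brings a pole within $(1+o(1))\delta^2/(4p-6)$, so the estimator reports a resonance far sharper than any in the data. For real AR(2) models we find the worst case exactly. For $p=1$ and unrestricted fitted order, the worst distance has exact order $\delta^2\log^2(1/\delta)$. The same law governs stationary data under a fixed forgetting factor $1-\delta$.

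*Keywords:* forgetting factors, concept drift, stability margin, orthogonal polynomials on the unit circle

## 1 Introduction

An estimator that forgets gradually must, after each change in a stream, describe data from several regimes with one model. Its output is in use during these periods, so it matters what that output can be.

Kazi, Adams and Cohen (2025) introduced the forgetting factor periodogram (FFP) and the forgetting factor Whittle estimator (FFWE). In their AR(2) change-point experiment, the estimate of an unchanged coefficient makes a large excursion. Their Appendix B attributes this to the likelihood preferring a flatter spectrum while its memory is mixed. We ask about the opposite error: *can the estimator report an oscillation more persistent than any in the data, and by how much?* Persistence is measured by the stability margin, the distance from the poles of a model to the unit circle. We show that forgetting can square the margin and, up to a constant factor, can do no worse.

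It is classical that the margin of a Whittle, or Yule–Walker, autoregression is positive (Simon, 2005, Chapter 1). Delsarte, Genin and Kamp (1987) obtained quantitative bounds from the numerical range of a shift operator. Bounds of that kind degenerate as the fitted order $n$ grows, since even for white noise the numerical radius is $\cos(\pi/(n+1))$. Nevai and Totik (1989) located the poles for one fixed analytic spectrum as $n\to\infty$. Our question needs a bound that is uniform in both the spectrum and the order.

Mixtures of autoregressive spectra have been studied as a source of long memory (Granger, 1980; Dacunha-Castelle and Fermín, 2008). Smoothing a spectrum before fitting, to discourage sharp poles, is established practice in speech coding (Tohkura, Itakura and Hashimoto, 1978). The nearest extremal problem is Steklov's, which concerns the size of orthogonal polynomials when the weight is bounded below (Aptekarev, Denisov and Tulyakov, 2016; Denisov, 2016). We know of no earlier sharp bound on the margin for mixed or smoothed spectra.

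Section 2 describes the mean of the FFP. Section 3 gives the attainable models and their margins. Section 4 passes from means to observed data, with adaptive forgetting allowed, and Section 5 returns to the AR(2) experiment. Formal statements and proofs are in the appendices.

## 2 Mean Forgetting Factor Periodogram

### 2.1 Processes with changing regimes

We use angular frequency $\theta$ and write $\zeta=e^{i\theta}$. An integral with no differential is an average over the circle, and convolutions of functions are normalised in the same way. A spectral density function (SDF) $w$ has autocovariances $s_\tau(w)=\int\zeta^\tau w$. Processes have mean zero and may be complex.

For forgetting factors $\lambda_t\in(0,1]$, the FFP is
$$
\widehat S_T(\theta)=\frac1{C_T}\Big|\sum_{t=1}^Th_tX_te^{-it\theta}\Big|^2,\qquad h_t=\prod_{j=t}^{T-1}\lambda_j,\qquad C_T=\sum_{t=1}^Th_t^2 .
$$
An AR($p$) process has SDF $\sigma^2/|\Phi(\zeta)|^2$, where $\Phi(\zeta)=\zeta^p-\phi_1\zeta^{p-1}-\dots-\phi_p$. Its *poles* are the zeros of $\Phi$. Throughout, $0<r<1$ and $\delta=1-r$.

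Call $\{X_t\}$ a *$(p,r)$-stream* if time splits into intervals $I_j$ on which $X_t=e^{i\psi_t}Y_t^{(j)}$. Here the $\psi_t$ are deterministic real numbers, and the regimes $Y^{(j)}$ are independent stationary AR($p$) processes with SDFs $S_j$ and poles in $|z|\le r$. Taking $\psi_t=0$ gives ordinary change-points. Taking $p=1$ and one regime gives the modulated AR(1) model that Kazi et al. use for ocean drifters.

For deterministic forgetting factors, the mean of the FFP is
$$
\bar S_T=\sum_j\mathcal H_j*S_j,\qquad \mathcal H_j(\theta)=\frac1{C_T}\Big|\sum_{t\in I_j}h_te^{i\psi_t}e^{-it\theta}\Big|^2. \tag{1}
$$
The masses $\alpha_j=\int\mathcal H_j=C_T^{-1}\sum_{t\in I_j}h_t^2$ sum to one. Since $h_t$ is nondecreasing and at most one, without modulation we have
$$
s_\tau(\bar S_T)=\sum_j\big(\alpha_j+O(|\tau|/C_T)\big)s_\tau(S_j). \tag{2}
$$

Let $K(\theta)\propto|\zeta-r|^{-2p}$, with $\int K=1$, be the SDF with a $p$-fold pole at $r$. Its autocorrelations $\rho_\tau$ are positive. Define
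$$
\mathcal M_{p,r}=\Big\{\theta\mapsto\int K(\theta-t)\,d\nu(t):\ \nu\ne0\text{ a finite positive measure}\Big\}.
$$
Appendix A shows that $\bar S_T\in\mathcal M_{p,r}$ for every $(p,r)$-stream. Every configuration of poles is thus imitated by one repeated pole whose frequency wanders.

### 2.2 Stationary processes

Let $\{X_t\}$ be any stationary process, with autocovariances $s_\tau$, and let $\lambda_t=\lambda<1$. As $T\to\infty$, the autocovariances of the mean FFP tend to $\lambda^{|\tau|}s_\tau$. For $p=1$, $K$ is the Poisson kernel $P_r$ and $\rho_\tau=r^{|\tau|}$. The steady-state means of the FFP therefore form exactly the class $\mathcal M_{1,\lambda}$.

## 3 Poles of the Online Whittle Estimator

### 3.1 Whittle estimation

The *AR($n$) fit* to $w$ maximises $-\int(\log S+w/S)$ over stable AR($n$) spectra $S$. The FFWE is the fit to $\widehat S_T$. We study this exact maximiser of the integrated likelihood, and do not analyse its approximation by a finite frequency grid or by gradient steps.

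Write $\|f\|^2=\int|f|^2w$. The fitted polynomial $\Phi$ minimises $\|\Phi\|$ among monic polynomials of degree $n$, so it is orthogonal to all polynomials of lower degree. The fit is the unique AR($n$) model with autocovariances $s_0(w),\dots,s_n(w)$ (Simon, 2005, Chapter 1). If $\Phi=(\zeta-z)q$, then Pythagoras' theorem applied to $\zeta q=\Phi+zq$ gives the standard identity
$$
1-|z|^2=\|\Phi\|^2/\|q\|^2. \tag{3}
$$
The *margin* of the fit is $m_n(w)=1-\max\{|z|:\Phi(z)=0\}$.

### 3.2 Attainable models and their margins

An AR($n$) model with autocovariances $s_\tau$ is the fit to some member of $\mathcal M_{p,r}$ exactly when
$$
\big(s_{j-l}/\rho_{j-l}\big)_{j,l=0}^n\ \text{ is positive semidefinite} \tag{4}
$$
(Theorem 1). Every such model, of any order, satisfies
$$
m_n(w)\ge\frac{\delta^2}{4p} \tag{5}
$$
(Theorem 2).

For $p\ge2$, one change between two real regimes nearly attains (5), with the order correctly specified. Let a $p$-fold pole jump from $-r$ to $r$. By (2), an estimator with long memory passes through the fits to
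$$
w_\kappa(\theta)=K(\theta)+\kappa K(\theta-\pi),\qquad 0<\kappa<\infty. \tag{6}
$$
Theorem 3 shows that
$$
\inf_\kappa m_p(w_\kappa)\le(1+o(1))\frac{\delta^2}{4p-6}\qquad(\delta\to0).
$$
Hence neither the exponent 2 nor the constant 4 in (5) can be improved. For real AR(2) models the worst pole modulus is exactly $2r/(1+r^2)$, so $4p-6$ is the correct constant there. For fixed $p\ge3$ we have not closed the gap between $4p-6$ and $4p$.

### 3.3 First-order regimes and stationary processes

For $w\in\mathcal M_{1,r}$, the AR(1) fit has margin at least $\delta$. One might expect the same order for larger fits, since all autocovariances decay like $r^{|\tau|}$. Theorem 4 shows instead that
$$
\inf_{n\ge1}\ \inf_{w\in\mathcal M_{1,r}}m_n(w)\ \asymp\ \delta^2\log^2(1/\delta).
$$
By Section 2.2, the margin that a fixed forgetting factor guarantees for fits to the steady-state mean FFP has exact order $(1-\lambda)^2\log^2(1-\lambda)$.

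## 4 Adaptive Forgetting Factors

For Gaussian streams, these conclusions carry over from $\bar S_T$ to $\widehat S_T$. Proposition 1 shows that the two fits agree asymptotically, at every time up to $T$ at which the memory $C_t$ is much longer than $\log T$. The forgetting factors may depend on the data in any way.

The proposition also shows that tuning the forgetting factors cannot remove the phantom resonance while the memory stays this long. Tuning changes the speed along the path (6), but every point of the path is visited.

## 5 An AR(2) Change-Point

Kazi et al. keep $\phi_2=-0.81$ and switch $\phi_1$ from about $-1.46$ to $1.46$. Both regimes have pole modulus $0.9$. Halfway along the path the fitted poles are about $\pm0.61$, in line with their explanation.

Now keep $\phi_2$ and switch $\phi_1$ from $-1.8$ to $1.8$. Both regimes still have pole modulus $0.9$. By Theorem 3(b), the path contains the model with poles $-0.9$ and $180/181\approx0.9945$. The decay time $-1/\log|z|$ rises from $9.5$ observations to about $180$. With unit process variance, the fitted SDF peaks at about $343$, while both true SDFs peak at about $38$.

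This overshoot is unbounded as $r\to1$. At $\kappa=1$ the fit is $\zeta^2-\rho_2$. At unit variance its peak is $(1+\rho_2)/(1-\rho_2)\sim\delta^{-2}$, whereas $K(0)\sim4/\delta$.

## Appendix A: Attainable Models

**Lemma 1.** *Every AR($p$) SDF with poles in $|z|\le r$ belongs to $\mathcal M_{p,r}$.*

*Proof.* We have $|\zeta-a|^2=(1+|a|^2)(1-\operatorname{Re}\bar b\zeta)$ with $b=2a/(1+|a|^2)$. The map $a\mapsto b$ takes $|a|\le r$ onto a disc, which is convex. Feynman's formula states that
$$
\prod_{j=1}^pA_j^{-1}=\mathrm E\Big(\sum_{j=1}^pU_jA_j\Big)^{-p}
$$
for $A_j>0$ and $U$ uniform on the simplex. Take $A_j=1-\operatorname{Re}\bar b_j\zeta$. This expresses the SDF as a positive mixture of the functions $|\zeta-a|^{-2p}$ with $|a|\le r$.

It remains to move $a$ to the circle $|a|=r$. The function $P(a)=(1-|a|^2)/|\zeta-a|^2$ is harmonic, and $|\nabla P|=2P/(1-|a|^2)$. Hence
$$
\tfrac12\Delta P^p=VP^p,\qquad V(a)=2p(p-1)(1-|a|^2)^{-2}\ge0.
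$$
Let $Z$ be planar Brownian motion started at $a$, and let $\tau$ be its hitting time of $|z|=r$. Itô's formula and optional stopping give
$$
P(a)^p=\mathrm E\Big[P(Z_\tau)^p\exp\Big(-\int_0^\tau V(Z_u)\,du\Big)\Big].
$$
The exponential weight lies in $(0,1]$ and does not involve $\zeta$. The right side is therefore a positive mixture of translates of $K$. ∎

**Theorem 1.** *For every $(p,r)$-stream and all deterministic forgetting factors, $\bar S_T\in\mathcal M_{p,r}$. For a stable AR($n$) model, the following are equivalent:*

1. *it is a limit of fits to mean FFPs of complex $(p,r)$-streams;*
2. *it is the fit to some $w\in\mathcal M_{p,r}$;*
3. *it satisfies (4).*

*Proof.* The class $\mathcal M_{p,r}$ is closed under sums and under convolution with nonzero nonnegative kernels. The first claim follows from (1) and Lemma 1.

If $w=\nu*K$, then $s_\tau(w)/\rho_\tau=\int e^{i\tau t}d\nu(t)$. By the Carathéodory–Toeplitz theorem, a Toeplitz matrix of size $n+1$ is positive semidefinite exactly when it is the moment matrix of a positive measure. That measure may be taken to have at most $n+1$ atoms. So conditions 2 and 3 are equivalent. Condition 1 implies condition 3 because (4) is preserved under limits.

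Given condition 3, take $\nu$ with masses $\nu_j$ at finitely many points $t_j$. Use consecutive regimes of length $N$ with SDFs $v_jK(\theta-t_j)$, and let $\lambda=1-1/N$. As $N\to\infty$, each $\alpha_j$ has a positive limit. Choose $v_j$ so that $v_j\alpha_j\to\nu_j$. Then (2) gives condition 1. ∎

## Appendix B: A Margin for Every Fitted Order

Put $\gamma=(r+1/r)/2$. After rescaling $\nu$, any $w\in\mathcal M_{p,r}$ has the form
$$
w(\theta)=\int(\gamma-\cos(\theta-t))^{-p}\,d\nu(t).
$$
As a function of $\zeta$, it is analytic in $r<|\zeta|<1/r$. We shall move the orthogonality relations to the circle through a putative pole and show that the resulting integrand lies in a half-plane. The half-plane test is familiar from the theory of Toeplitz operators (Brown and Halmos, 1964). The work lies in verifying it for every mixture.

**Lemma 2.** *Let $y>0$ satisfy $\cosh y+2p\sinh y<\gamma$, and put $W(\theta)=w(\theta+iy)$. Then $\operatorname{Re}W>0$ and $(\arg W)'>-1/2$.*

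*Proof.* Write $\gamma-\cos(\theta+iy)=x(1+iv)=e^{a+ib}$ with $a$ real, where
$$
x=\gamma-\cosh y\cos\theta>2p\sinh y,\qquad v=\frac{\sinh y\sin\theta}{x},\qquad b=\arctan v.
$$
Differentiating in $\theta$ gives
$$
v'=\frac{\sinh y\,(\gamma\cos\theta-\cosh y)}{x^2},\qquad b'=\frac{v'}{1+v^2},\qquad a'=v\coth y+vb'.
$$
Since $x^2-(\gamma\cos\theta-\cosh y)^2=(\gamma^2-\cosh^2y)\sin^2\theta\ge0$, both $|v|$ and $|v'|$ are at most $\sinh y/x<1/(2p)$. With $d=vb'$, it follows that
$$
p|b'|+p^2d^2<\frac1{2(1+v^2)}+\frac{v^2}{4(1+v^2)^2}\le\frac12. \tag{7}
$$
Also $|pb|<1/2$. As $W$ is a mixture of translates of $e^{-pa-ipb}$, we obtain $\operatorname{Re}W>0$.

Let subscripts 1 and 2 denote evaluation at $\theta-t_1$ and $\theta-t_2$. Put $D=p(b_1-b_2)\in(-1,1)$. Expanding $|W|^2+2\operatorname{Im}(W'\overline W)$ and symmetrising gives
$$
|W|^2\big(1+2(\arg W)'\big)=\iint e^{-p(a_1+a_2)}\,Q\cos D\ d\nu(t_1)\,d\nu(t_2),
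$$
where
$$
Q=1-pb_1'-pb_2'+p(a_1'-a_2')\tan D.
$$
Because $\arctan$ is increasing and 1-Lipschitz, $\tan D=\mu p(v_1-v_2)$ for some $0<\mu\le\tan1<2$. Using $\coth y\ge1$ and completing the square,
$$
\begin{aligned}
p(a_1'-a_2')\tan D&\ge\mu p^2\big[(v_1-v_2)^2+(d_1-d_2)(v_1-v_2)\big]\\
&\ge-\tfrac14\mu p^2(d_1-d_2)^2\ \ge\ -p^2(d_1^2+d_2^2).
\end{aligned}
$$
Now (7) gives $Q>0$. ∎

**Theorem 2.** *For all $p,n\ge1$ and $w\in\mathcal M_{p,r}$,*
$$
m_n(w)\ge\frac{\delta^2}{4pr+\delta^2}\ge\frac{\delta^2}{4p}.
$$

*Proof.* Suppose that $\Phi=(\zeta-z)q$ with $|z|=e^{-y}>4pr/(4pr+\delta^2)$. By (3), $y>0$. Moreover
$$
\cosh y-1+2p\sinh y\le2p(e^y-1)<\frac{\delta^2}{2r}=\gamma-1,
$$
so Lemma 2 applies and $|z|>r$. Rotating $\nu$, we may assume $z=e^{-y}$.

Orthogonality says that $\int\Phi(\zeta)\zeta^{-j}w=0$ for $0\le j<n$. Moving the contour to $|\zeta|=z$ gives $\int\Phi(ze^{i\theta})e^{-ij\theta}W(\theta)=0$ for the same $j$. The function $\overline{q(ze^{i\theta})}$ is a linear combination of these exponentials. Hence
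$$
\int_0^{2\pi}(e^{i\theta}-1)\,|q(ze^{i\theta})|^2\,W(\theta)\,d\theta=0. \tag{8}
$$
By Lemma 2, $\beta(\theta)=\theta/2+\arg W(\theta)-\arg W(0)$ increases strictly from $0$ to $\pi$ on $[0,2\pi]$. Use $e^{i\theta}-1=2ie^{i\theta/2}\sin(\theta/2)$, divide (8) by $2ie^{i\arg W(0)}$, and take imaginary parts:
$$
\int_0^{2\pi}\sin(\theta/2)\,|q(ze^{i\theta})|^2\,|W(\theta)|\sin\beta(\theta)\,d\theta=0.
$$
The integrand is positive except at finitely many points, a contradiction. The second inequality of the theorem holds because $\delta^2\le4p\delta$. ∎

## Appendix C: Sharpness at a Single Change-Point

**Theorem 3.** *Let $w_\kappa$ be as in (6).*

*(a) Fix $p\ge2$. If $\delta\to0$, $\kappa\delta^{2p-4}\to0$ and $\kappa\delta^{2p-6}\to\infty$, then*
$$
m_p(w_\kappa)\le(1+o(1))\frac{\delta^2}{4p-6}.
$$

*(b) Let $p=2$ and $k=2r/(1+r^2)$. For every even $w\in\mathcal M_{2,r}$, the AR(2) fit has its poles in $|z|\le k$. For $\kappa=(1-r^2)/(3+r^2)$, the fit to $w_\kappa$ is $(\zeta-k)(\zeta+r)$.*

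*Proof.* (a) Let $\|\cdot\|_+$ and $\|\cdot\|_-$ be the norms for $K(\theta)$ and $K(\theta-\pi)$. Note that $K\propto(\delta^2+r|\zeta-1|^2)^{-p}$. Substituting $\theta=\delta x$ and using dominated convergence, we get
$$
\int|\zeta-1|^{2j}g(\zeta)K=\delta^{2j}\big(g(1)\,\mathrm E\xi^{2j}+o(1)\big),\qquad 0\le j\le p-1,
$$
for continuous $g$. Here $\xi$ has density proportional to $(1+x^2)^{-p}$, so $\mathrm E\xi^2=1/(2p-3)$. Comparing $\Phi$ with $(\zeta-1)(\zeta+1)^{p-1}$ gives
$$
\|\Phi\|_+^2+\kappa\|\Phi\|_-^2\le\frac{4^{p-1}+o(1)}{2p-3}\,\delta^2+O(\kappa\delta^{2p-2})=\frac{4^{p-1}+o(1)}{2p-3}\,\delta^2. \tag{9}
$$

Take any subsequence along which the zeros of $\Phi$ converge, and let $j_\pm$ be the number tending to $\pm1$. On the arc $|\theta|\le\delta$ we have $K\ge c/\delta$. At least half of this arc lies at distance at least $c\delta$ from all $p$ zeros, where $c>0$ depends only on $p$. So $\|\Phi\|_+^2\ge c'\delta^{2j_+}$ eventually along the subsequence, for some $c'>0$. Likewise $\|\Phi\|_-^2\ge c'\delta^{2j_-}$.

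By (9), $\|\Phi\|_+^2\to0$ and $\|\Phi\|_-^2=O(\delta^2/\kappa)=o(\delta^{2p-4})$. Hence $j_+\ge1$ and $j_-\ge p-1$, which accounts for all the zeros. Thus $\Phi=(\zeta-z)q$ with $z\to1$ and $q\to(\zeta+1)^{p-1}$. It follows that $\|q\|^2\ge\|q\|_+^2\to4^{p-1}$. Now (3) and (9) give $1-|z|^2\le(1+o(1))\delta^2/(2p-3)$, as required.

(b) Here $\rho_1=k$ and $\rho_2=2rk-r^2$, so
$$
k^2-\rho_2=r^2(1-k^2),\qquad k(1-\rho_2)=2r(1-k^2).
$$
Normalise $s_0=1$ and put $u=\int\cos t\,d\nu(t)$. Then $s_1=ku$, and Jensen's inequality gives $\rho_2(2u^2-1)\le s_2\le\rho_2$. The fitted coefficients are
$$
\phi_1=\frac{s_1(1-s_2)}{1-s_1^2},\qquad \phi_2=\frac{s_2-s_1^2}{1-s_1^2}.
$$
The upper bound on $s_2$ gives
$$
(1-s_1^2)\Phi(\pm k)=k^2\mp ks_1+(1-k^2)s_1^2-s_2(1\mp ks_1)\ge(1-k^2)(s_1\mp r)^2\ge0.
$$
The lower bound on $s_2$ controls the product of the zeros:
$$
-\phi_2\le\frac{k^2u^2+\rho_2(1-2u^2)}{1-k^2u^2}\le\max(\rho_2,r^2)<k^2,
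$$
because the fraction is monotone in $u^2\in[0,1]$.

Non-real zeros therefore have modulus below $k$. If a real zero exceeded $k$, then $\Phi(k)\ge0$ would force the other to be at least $k$, contradicting the bound on the product. The same argument applies at $-k$.

For the stated $\kappa$ we have $s_1=r$ and $s_2=\rho_2$, which give $\phi_1=k-r$ and $\phi_2=rk$. ∎

## Appendix D: The Poisson Kernel

In this appendix $w=\nu*P_r$, and
$$
L=\log(1/\delta),\qquad B=1+\frac1{n\delta}.
$$
The letters $c$ and $C$ denote positive absolute constants, and $\delta$ is smaller than an absolute constant. Angles are represented in $[-\pi,\pi]$. For $0\le a\le1/2$, put $\omega(\theta)=(1+n|\theta|)^{-a}$. For $f=\sum_{j=0}^nf_j\zeta^j$, let $f^\sharp$ be the convolution of $|f|^2$ with $n(1+n|t|)^{-4}$.

**Lemma 3.** *(i) Let $g$ be smooth and supported in $[-1,2]$. On the unit circle, $f_g=\sum_jg(j/n)f_j\zeta^j$ satisfies $|f_g|^2\le C\|g\|_{C^4}^2f^\sharp$.*

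*(ii) If $|\xi-e^{i\theta}|\le1/(2n)$, then $|f'(\xi)|^2\le Cn^2f^\sharp(\theta)$.*

*(iii) $\int f^\sharp\omega w\le CB\int|f|^2\omega w$.*

*Proof.* Poisson summation bounds $|\sum_{j\in\mathbb Z}g(j/n)e^{ijt}|$ by $C\|g\|_{C^4}\,n(1+n|t|)^{-4}$. The Cauchy–Schwarz inequality then gives (i).

For (ii), write $\xi=e^{i\theta+u/n}$ with $u$ complex and $|u|\le1$. Apply (i) with $g(x)=xe^{ux}$ on $[0,1]$, extended by a fixed cutoff.

For (iii), put $\varrho=1-1/(2n)$. We have
$$
\omega(\theta+t)\le(1+n|t|)\,\omega(\theta),\qquad n(1+n|t|)^{-2}\le CP_\varrho(t).
$$
The formula $P_r=(1-r^2)/(\delta^2+r|\zeta-1|^2)$ gives $P_\varrho*P_r=P_{\varrho r}\le4BP_r$. Thus $P_\varrho*w\le4Bw$, and (iii) follows from Fubini's theorem. ∎

The next lemma gains a small power of $n$ by absorbing an error term, in the spirit of the elliptic estimate of Meyers (1963).

**Lemma 4.** *There is an absolute constant $c_0\in(0,1/2]$ such that, with $a=c_0B^{-1/2}$,*
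$$
m_n(w)\ge c\,n^{a-2}/B.
$$

*Proof.* Let $\Phi=(\zeta-z)q$, and rotate so that $0\le z<1$. Then $|\zeta-z|\ge|\zeta-1|/2\ge|\theta|/\pi$.

Where $|\zeta-z|\ge1/(2n)$, it follows that $|q|^2\le Cn^2\omega|\Phi|^2$. Elsewhere $\omega\ge c$, and $q(\zeta)$ is the average of $\Phi'$ over the segment from $z$ to $\zeta$. There Lemma 3(ii) gives $|q|^2\le Cn^2\omega\Phi^\sharp$. By Lemma 3(iii),
$$
\|q\|^2\le Cn^2B\,I,\qquad I=\int|\Phi|^2\omega w. \tag{10}
$$

To bound $I$, let $\chi$ be the Fejér mean of $(1-\zeta)^{-a}$ of degree $\lceil n/3\rceil-1$. It is a polynomial with constant term 1. The function $(1-\zeta)^{-a}$ has modulus comparable to $|\theta|^{-a}$ and argument in $[-\pi a/2,\pi a/2]$. The Fejér kernel is nonnegative, is at most $Cn(1+n|t|)^{-2}$, and has mass at least $c$ on $|t|\le1/n$. Hence, uniformly in $a\le1/2$,
$$
c\,n^a\omega\le\operatorname{Re}\chi\le Cn^a\omega,\qquad|\operatorname{Im}\chi|\le Ca\operatorname{Re}\chi.
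$$

Fix a function $g$ as in Lemma 3(i), equal to $-1$ on $[0,1/3]$ and to $1$ on $[2/3,1]$. On the circle, define
$$
\Psi=\tfrac12(\Phi+\Phi_g)\bar\chi+\tfrac12(\Phi-\Phi_g)\chi=\Phi\operatorname{Re}\chi-i\Phi_g\operatorname{Im}\chi.
$$
The polynomial $\frac12(\Phi+\Phi_g)$ is monic and contains only powers in $(n/3,n]$. The polynomial $\frac12(\Phi-\Phi_g)$ contains only powers in $[0,2n/3)$. So $\Psi$ is a monic polynomial of degree $n$, and orthogonality gives $\int\Psi\bar\Phi w=\|\Phi\|^2$. Taking real parts and using Lemma 3(i) and (iii),
$$
c\,n^aI\le\|\Phi\|^2+Can^a\int|\Phi||\Phi_g|\,\omega w\le\|\Phi\|^2+Ca\sqrt B\,n^aI.
$$
For $c_0$ small enough, the last term is absorbed on the left, and $I\le Cn^{-a}\|\Phi\|^2$. Combine this with (10) and (3). ∎

For large orders we use the classical comparison with the Szegő function, keeping track of $\delta$.

**Lemma 5.** *If $n\ge L^3/\delta$, then $m_n(w)\ge c\delta$.*

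*Proof.* Give $\nu$ mass one and put $\eta=-\log r\asymp\delta$. Then $P_r(\theta)=\sinh\eta/(\cosh\eta-\cos\theta)$. On the annulus $\big|\log|\zeta|\big|\le3\eta/4$, the denominator is bounded and has real part at least $c\eta^2$. Therefore $c\eta^3\le\operatorname{Re}w\le|w|\le C/\eta$ there. So $\log w=\sum_{j\in\mathbb Z}\ell_j\zeta^j$ is analytic on the annulus and bounded by $CL$.

Cauchy's formula on the outer boundary gives $|\sum_{j\ge1}\ell_j\zeta^j|\le CL^2$ for $|\zeta|\le e^{\eta/2}$. Put $G=\exp(-\sum_{j\ge1}\ell_j\zeta^j)$. On this disc $e^{-CL^2}\le|G|\le e^{CL^2}$. Hence the $j$th Taylor coefficient of $G$ has modulus at most $e^{CL^2-j\eta/2}$.

Since $w=e^{\ell_0}|G|^{-2}$ on the circle, $G$ is $w$-orthogonal to $\zeta,\dots,\zeta^n$. So is $\Phi^*(\zeta)=\zeta^n\overline{\Phi(1/\bar\zeta)}$, and $\Phi^*(0)=G(0)=1$. Let $G_n$ be the Taylor polynomial of $G$ of degree $n$. Then $\Phi^*-G_n$ is the orthogonal projection of $G-G_n$ on the span of $\zeta,\dots,\zeta^n$. Thus $\|\Phi^*-G_n\|\le\|G-G_n\|$.

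Fixed powers of $1/\delta$ can be absorbed into $e^{CL^2}$. The bounds on $w$ therefore show that each coefficient of $\Phi^*-G_n$ has modulus at most $e^{CL^2-n\eta/2}$. Consequently
$$
|\Phi^*-G|\le e^{CL^2-n\eta/4}<|G|\qquad\text{for }|\zeta|\le e^{\eta/4},
$$
since $n\eta\ge L^3$. So $\Phi^*$ has no zeros in this disc, and every zero of $\Phi$ has modulus below $e^{-\eta/4}$. ∎

**Theorem 4.** *For all sufficiently small $\delta$,*
$$
c\,\delta^2L^2\le\inf_{n\ge1}\ \inf_{w\in\mathcal M_{1,r}}m_n(w)\le C\delta^2L^2.
$$
*The upper bound is achieved by an even $w$.*

*Proof.* For the lower bound there are four ranges of $n$. Lemma 4 handles the first three.

- If $n\le\delta^{-1/2}$, then $m_n\ge c\delta/n\ge c\delta^{3/2}$.
- If $\delta^{-1/2}<n\le1/\delta$, put $x=n\delta$. Then $B\le2/x$, so $m_n\ge c\delta^2x^{-1}e^{c\sqrt xL}\ge c\delta^2L^2$.
- If $1/\delta<n<L^3/\delta$, then $B\le2$, so $m_n\ge c\delta^{2-c}L^{-6}$.
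- If $n\ge L^3/\delta$, then $m_n\ge c\delta$ by Lemma 5.

For the upper bound, take $n=\lfloor\varepsilon/(\delta L^2)\rfloor$, where $\varepsilon$ is a small absolute constant. For $-n/2<j\le n/2$, let $\nu$ have mass $\nu_j$ at $2\pi j/n$, with $\nu_0=L$ and $\nu_j=1/|j|$ otherwise. This measure is even, and its total mass $|\nu|$ is at most $CL$. The polynomial $U=\zeta^n-1-\Phi$ has degree below $n$, so
$$
\|U\|^2+\|\Phi\|^2=\|\zeta^n-1\|^2=2(1-r^n)|\nu|\le Cn\delta L. \tag{11}
$$

As $n\delta\to0$, the kernel $P_r$ gives mass at least $1/2$ to $|t|\le1/n$. So for some such $t$, the nodes $\xi_j=e^{i(t+2\pi j/n)}$ satisfy $\sum_j\nu_j|U(\xi_j)|^2\le2\|U\|^2$. On the disc $\mathcal D=\{|\zeta-1|\le1/n\}$, the Lagrange polynomials for these nodes have modulus
$$
\frac{|\zeta^n-e^{int}|}{n|\zeta-\xi_j|}\le\frac C{1+|j|}.
$$
By interpolation, the Cauchy–Schwarz inequality and (11),
$$
\sup_{\mathcal D}|U|^2\le C\|U\|^2\sum_j\frac1{\nu_j(1+|j|)^2}\le Cn\delta L^2\le C\varepsilon.
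$$
Fix $\varepsilon$ so that $|U|\le1/8$ on $\mathcal D$.

On the boundary of $\mathcal D$, the binomial theorem gives $|\zeta^n-1|\ge3-e>1/4$. By Rouché's theorem, $\Phi$ has exactly one zero $z$ in $\mathcal D$. The quotient $q=\Phi/(\zeta-z)$ satisfies $|q|\ge n/16$ on the boundary, and hence throughout $\mathcal D$ by the minimum modulus principle. The atom $\nu_0$ alone then gives $\|q\|^2\ge cLn^2$. By (3) and (11),
$$
1-|z|^2\le C\delta/n\le C\delta^2L^2.\qquad∎
$$

## Appendix E: Observed Data and Adaptive Forgetting

**Assumption 1.** The parameters $p$, $r$ and $n$ are fixed. For each $T$, the sequence $X_1,\dots,X_T$ is a Gaussian $(p,r)$-stream whose regime variances lie in a fixed compact subset of $(0,\infty)$. The forgetting factors are arbitrary random variables in $(0,1]$. The numbers $N_T$ satisfy $N_T/\log T\to\infty$.

Let $\bar S_t\in\mathcal M_{p,r}$ denote (1) evaluated at the realised forgetting factors.

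**Proposition 1.** *Under Assumption 1, the following hold as $T\to\infty$.*

*(a) The coefficients of the fits to $\widehat S_t$ and $\bar S_t$ differ by $o_P(1)$, uniformly over $t\le T$ with $C_t\ge N_T$. In particular, $m_n(\widehat S_t)\ge\delta^2/(4p)-o_P(1)$ uniformly over these times.*

*(b) Suppose there is no modulation and a single change, at time $T_0=o(T)$, from a fixed $S_0$ to a fixed $S_1$. Suppose also that $C_t\ge N_T$ for $T_0\le t\le T$. Then, for each $\kappa>0$, there is a random time at which the fitted polynomial converges in probability to that of $S_1+\kappa S_0$.*

*Proof.* (a) Fix $0\le\tau\le n$ and put $D_j=X_{j+\tau}\bar X_j-\mathrm E[X_{j+\tau}\bar X_j]$. The regime SDFs are uniformly bounded above and away from zero. In particular, the covariance matrix of the stream has bounded operator norm. For any interval $I$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
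$$
\Pr\Big(\Big|\sum_{j\in I}D_j\Big|>x\Big)\le4\exp\{-c\min(x^2/|I|,\,x)\},
$$
where $c>0$ depends only on the fixed parameters.

Fix $\varepsilon>0$. By a union bound there is a constant $A$ such that, with probability tending to one,
$$
\Big|\sum_{j\in I}D_j\Big|\le\varepsilon|I|+A\log T\qquad\text{for all intervals }I\subset[1,T-\tau].
$$
This event does not involve the forgetting factors.

At any time $t$, the weights $h_jh_{j+\tau}$, $j\le t-\tau$, are nondecreasing, lie in $[0,1]$ and sum to at most $C_t$. Their superlevel sets are intervals. Integrating over the levels gives
$$
|s_\tau(\widehat S_t)-s_\tau(\bar S_t)|=C_t^{-1}\Big|\sum_jh_jh_{j+\tau}D_j\Big|\le\varepsilon+\frac{A\log T}{C_t}.
$$
By (1), $\bar S_t$ is uniformly bounded above and away from zero. Its Toeplitz matrices of size $n+1$ therefore lie in a compact set of positive definite matrices. Near this set, the fitted coefficients and the margin are uniformly continuous. Theorem 2 completes the proof of (a).

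(b) Let $\alpha(t)$ be the share of the new regime in (2) at time $t$. From $C_{t+1}=\lambda_t^2C_t+1$ we obtain
$$
\alpha(T_0)=0,\qquad \alpha(t+1)-\alpha(t)=\frac{1-\alpha(t)}{C_{t+1}}\le\frac1{N_T}.
$$
Monotonicity of the taper gives $\alpha(T)\ge1-T_0/T\to1$. At the first time that $\alpha(t)\ge1/(1+\kappa)$, the overshoot is at most $1/N_T$. Apply (2) and part (a) at that time. ∎
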